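\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wconv}{\to^{\mathcal{L}}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{The Donsker Property of Besov Balls for Multi-Dimensional Diffusions: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Besov balls of positive smoothness are Donsker classes for the occupation measure of an elliptic diffusion in dimension $d\geq2$. The unit ball of $B^s_{pq}$ is Donsker if and only if $s>(d-2)/\min(p,2)$, or $s=(d-2)/p$ with $1<p<2$ and $q=1$. The drift need only be measurable and the diffusivity uniformly continuous. The result holds for periodic diffusions, and also for diffusions on $\Rd$ with a confining drift, where polynomial weights are allowed. This answers both questions left open in \cite{Deo}. In particular, for every $d\geq3$ there are pregaussian Besov balls on which the empirical process is almost surely unbounded.
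\end{abstract}

\section{Introduction}

Let $d\geq2$, let $W$ be a Brownian motion in $\Rd$, and let $X$ solve
\begin{equation}\label{sde}
\ud X_t=b(X_t)\ud t+\sigma(X_t)\ud W_t,\qquad t\geq0.
\end{equation}
Suppose that $X$ is ergodic with invariant law $\mu$, either on $\Rd$ or, for periodic coefficients, on the torus $\Td$. Its \emph{occupation measure} and \emph{empirical process} are
\[
\hat\mu_T(f)=\frac1T\int_0^Tf(X_t)\ud t,\qquad \G_T(f)=\sqrt T\,\big(\hat\mu_T(f)-\mu(f)\big).
\]
Asymptotic normality of $\G_T(f)$ for a single function is classical \cite{Bha}. We ask for which smoothness classes it holds uniformly.

For scalar diffusions, van der Vaart and van Zanten \cite{VZ} used local time to show that a class is Donsker as soon as the Gaussian limit exists as a tight process. Less is known when $d\geq2$. For reversible diffusions, Rohde and Strauch \cite{RS} obtained an abstract criterion of Gin\'e--Zinn type, limit theorems for smoothed versions of $\G_T$, and a bracketing theorem. For Besov balls, the last of these requires $s>d/2$, as in the i.i.d.\ model. The strongest result for Besov balls that we know of is due to Deo \cite{Deo}, who built on the PDE approach of Nickl and Ray \cite{NR}. For periodic coefficients $b\in C^{1+\varepsilon}$ and $\sigma\in C^2$, it gives the Donsker property for bounded subsets of $B^s_{pq}(\Td)$ when
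\begin{equation}\label{old}
s>\max\{d/2,\,d/p\}-1.
\end{equation}
Two questions are raised in \cite[Section 2.4]{Deo}. The first concerns the range $p<2$, $d/2-1<s\leq d/p-1$, where the limit is tight but convergence to it was undecided. The second is whether periodicity can be dropped, perhaps by using weighted Besov spaces.

We answer both by replacing \eqref{old} with a necessary and sufficient condition, valid on $\Td$ and on $\Rd$. For $p<2$ the threshold is $(d-2)/p$. When $d\geq3$ this lies strictly inside the undecided range, so \eqref{old} is not sharp and the scalar theorem does not extend. On the threshold itself, the answer depends on both $p$ and $q$. We assume neither reversibility nor differentiability of the coefficients.

The proof works with the wavelet coefficients of $\hat\mu_T$ and does not use regularity theory for the Poisson equation. Coarse resolution levels are controlled by a moment inequality. At fine levels we give up cancellation altogether, and show that the mass of the path is spread over small balls in a way that can be bounded at all these levels simultaneously.

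\section{Main Results}

\subsection{Definitions \& Notation}

The state space $\X$ is $\Td$ or $\Rd$, with distance $|x-y|$ and open balls $B(z,h)$. We put $\jb{x}=(1+|x|^2)^{1/2}$ on $\Rd$ and $\jb{x}=1$ on $\Td$. The letters $C,c,n$ denote positive constants which may change from line to line, with $n$ reserved for exponents of $\jb{\cdot}$. They may depend on the coefficients and on the fixed parameters of a statement. They never depend on a point, a radius or a wavelet index, and they do not depend on $T$ unless $T$ has been fixed.

For $s>0$, $1\leq p,q\leq\infty$ and $\kappa\in\R$, let $B^s_{pq}(\kappa)$ be the space of functions $f$ with $\jb{\cdot}^{-\kappa}f\in B^s_{pq}(\X)$. This is the usual Besov space if $\kappa=0$ or $\X=\Td$.

We use a sufficiently regular Daubechies basis $\{\psi_\lambda:\lambda\in\Lambda_j,\ j\geq0\}$, periodised on $\Td$, with the scaling functions included in level $0$. The orthonormal basis functions of level $j$ are multiplied by $c2^{-jd/2}$, so that $|\psi_\lambda|\leq1$. Each $\psi_\lambda$ is continuous and supported in $B(x_\lambda,A_02^{-j})$, where the centres $x_\lambda$ run through the lattice $2^{-j}\Zd$, each point being used at most $2^d$ times. Put
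\[
A=A_0+1+\sqrt d,\qquad B_\lambda=B(x_\lambda,A2^{-j}).
\]
The balls of any one level have bounded overlap. For $f=\sum_\lambda c_\lambda(f)\psi_\lambda$ we have (see \cite{HT} and \cite[Section 4.3]{GN})
\begin{equation}\label{norm}
\|f\|_{B^s_{pq}(\kappa)}\simeq\Big\|\Big(2^{j(s-d/p)}\big\|(\jb{x_\lambda}^{-\kappa}c_\lambda(f))_{\lambda\in\Lambda_j}\big\|_{\ell^p}\Big)_{j\geq0}\Big\|_{\ell^q}.
\end{equation}
H\"older's inequality and the nesting of the $\ell^p$ spaces then give the continuous embeddings
\begin{equation}\label{embed}
B^s_{pq}(\kappa)\subset B^{s_1}_{p_11}(\kappa_1)\quad\text{if }\ s_1<s-d\,(1/p-1/p_1)_+,\quad \kappa_1\geq\kappa+d+1.
\end{equation}

We also need the following case of the atomic decomposition theorem \cite{FJ}. Take finitely many smooth functions $\varphi_{jk}$, indexed by $j\geq0$ and $k\in\Zd$, all supported in one fixed ball of radius $1/4$. Suppose that $\varphi_{jk}$ vanishes outside $B(2^{-j}k,C2^{-j})$ and that $\|\partial^\gamma\varphi_{jk}\|_\infty\leq C_\gamma2^{j|\gamma|}$ for all $\gamma$. If $H_j$ of them belong to level $j$, then
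\begin{equation}\label{atoms}
\Big\|\sum_{j,k}\varphi_{jk}\Big\|_{B^s_{pq}(\kappa)}\leq C\,\big\|(2^{j(s-d/p)}H_j^{1/p})_{j:H_j>0}\big\|_{\ell^q}.
\end{equation}

Elements of a Besov space are defined only up to Lebesgue null sets, which $\hat\mu_T$ may charge. We always use the \emph{precise representative}: $f(x)$ is the limit as $\rho\to0$ of the Lebesgue average of $f$ over $B(x,\rho)$, and is $0$ if there is no such limit. This is the usual way of composing Sobolev functions with irregular paths (compare \cite{HTV}), and it leaves continuous functions unchanged. Our negative results involve smooth functions only.

Write $\|\cdot\|_\F$ for the norm of $\ell^\infty(\F)$. A class $\F$ is \emph{Donsker} if each $\G_T$ is almost surely a well-defined element of $\ell^\infty(\F)$, and $\G_T$ converges in law there to a tight Borel limit as $T\to\infty$. Convergence in law, written $\wconv$, is defined through outer expectations as in \cite{VW}.

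\subsection{Diffusions with Rough Coefficients; Invariant Measures}\label{setting}

Throughout, $b$ is Borel measurable, $\sigma$ is bounded and uniformly continuous, and $a=\frac12\sigma\sigma^\top$ satisfies $a\geq cI$. We assume one of the following.
\begin{itemize}
\item[(P)] $b$ and $\sigma$ are one-periodic, $b$ is bounded, and $\X=\Td$.
\item[(N)] $|b(x)|\leq C\jb{x}^{n}$, $x\cdot b(x)\to-\infty$ as $|x|\to\infty$, and $\X=\Rd$.
\end{itemize}
Condition (N) allows superlinear drifts, as well as drifts too weak for exponential ergodicity. The generator is $Lv=\operatorname{tr}(aD^2v)+b\cdot\nabla v$. For every $k\geq0$ the function $L\jb{\cdot}^k$ is bounded above. Hence \eqref{sde} has a non-explosive weak solution, unique in law, which is a strong Markov and strong Feller process with absolutely continuous transition laws $P_t(x,\cdot)$ \cite[Chapters 7, 9, 10]{SV}. We write $P_x,E_x$ when $X_0=x$, and $P_\pi,E_\pi$ when $X_0\sim\pi$.

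\begin{proposition}\label{ergodic}
There is a unique invariant probability measure $\mu$. It is absolutely continuous and has moments of all orders. With $Q_t(x,\cdot)=P_t(x,\cdot)-\mu$, for every $k\geq0$,
\begin{equation}\label{mix}
\int\jb{y}^k\,|Q_t|(x,\mathrm dy)\leq C\jb{x}^n(1+t)^{-2}.
\end{equation}
In particular, $\sup_tE_x\jb{X_t}^k\leq C\jb{x}^n$.
\end{proposition}

\begin{proof}
Under (N), it is shown in \cite{Ver} and \cite[Proposition 1]{PV} that $\mu$ exists, is unique and has all moments, and that for every $l$ there are $C,n$ with $\|Q_t(x,\cdot)\|_{TV}\leq C\jb{x}^n(1+t)^{-l}$. Since $E_x\jb{X_t}^{2k}\leq\jb{x}^{2k}+Ct$, the Cauchy--Schwarz inequality gives \eqref{mix}. Under (P), the strong Feller property and the support theorem imply that the laws $P_1(x,\cdot)$ are equivalent and depend continuously on $x$ in total variation. By compactness, $\sup_{x,y}\|P_1(x,\cdot)-P_1(y,\cdot)\|_{TV}<2$, which gives uniform exponential ergodicity. In both cases $\mu=\mu P_1$ is absolutely continuous.
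\end{proof}

For Borel functions $f,g$ of polynomial growth, \eqref{mix} allows us to define
\begin{equation}\label{cov}
\Gamma(f,g)=\int_0^\infty\big(\mu(fQ_tg)+\mu(gQ_tf)\big)\ud t,\qquad \|f\|_\Gamma=\Gamma(f,f)^{1/2}.
\end{equation}
This is the limiting covariance of $\G_T$ under $P_\mu$. Thus $\|\cdot\|_\Gamma$ is a seminorm, and $\|f\|_\Gamma\leq C\|f\|_\infty$. If $v\in C_c^2(\X)$, then $\mu(Lv)=\mu(L(v^2))=0$ and $\int_0^\infty Q_tLv\ud t=\mu(v)-v$. Therefore
\begin{equation}\label{energy}
\|Lv\|_\Gamma^2=-2\mu(vLv)=\mu\big(|\sigma^\top\nabla v|^2\big),
\end{equation}
which identifies $\Gamma$ with the covariance in \cite{Deo} in the setting of that paper. In Section \ref{limit} we extend $\Gamma$ by continuity to all of $B^s_{pq}(\kappa)$ when $s>d/2-1$. A class $\F$ is \emph{pregaussian} if the centred Gaussian process $\G$ with covariance $\Gamma$ has a tight Borel version in $\ell^\infty(\F)$.

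\subsection{Central Limit Theorems for $\hat\mu_T$}

In this subsection $d\geq2$, the assumptions of Section \ref{setting} hold, and the law of $X_0$ is arbitrary. We fix $s>0$, $1\leq p,q\leq\infty$ and $\kappa\in\R$. Let $\U$ be the unit ball of $B^s_{pq}(\kappa)$, and let $\U_0=\U\cap C_c^\infty(\X)$.

\begin{theorem}\label{main}
The class $\U$ is Donsker if and only if
\begin{equation}\label{D}
s>\frac{d-2}{\min(p,2)}\qquad\text{or}\qquad s=\frac{d-2}{p},\quad 1<p<2,\quad q=1.
\end{equation}
If \eqref{D} holds, then $\G_T\wconv\G$ in $\ell^\infty(\F)$ for every bounded $\F\subset B^s_{pq}(\kappa)$, where $\G$ is a tight centred Gaussian process with covariance $\Gamma$. If \eqref{D} fails, then even $\U_0$ is not Donsker.
\end{theorem}

There are two obstructions behind \eqref{D}. The first concerns the limit process. For smooth periodic coefficients it appears in \cite[Proposition 2]{Deo}.

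\begin{proposition}\label{pregaussian}
If $s>(d-2)/2$, then $\U$ is pregaussian. Otherwise $\U_0$ is not pregaussian.
\end{proposition}

The second concerns a single finite stretch of the path.

\begin{proposition}\label{bounded}
Suppose that
\begin{equation}\label{Bd}
s>\frac{d-2}{p}\qquad\text{or}\qquad s=\frac{d-2}{p},\quad p>1,\quad q=1.
\end{equation}
Then almost surely $\|\hat\mu_T-\mu\|_\U<\infty$ for all $T>0$, and $\|\hat\mu_T-\mu\|_\U\to0$ in outer probability. If \eqref{Bd} fails, then for every $T>0$ we have $\|\hat\mu_T-\mu\|_{\U_0}=\infty$ almost surely.
\end{proposition}

Condition \eqref{D} is the conjunction of $s>(d-2)/2$ and \eqref{Bd}. So a Besov ball is Donsker exactly when it is pregaussian and $\G_1$ is bounded on it. In the plane both properties hold for all $s>0$. For $d\geq3$, $p<2$ and $(d-2)/2<s<(d-2)/p$, the ball is pregaussian but does not even satisfy a uniform law of large numbers.

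We give two applications. Here $W_1$ denotes the Wasserstein-1 distance.

\begin{theorem}\label{appl}
\begin{enumerate}
\item[(i)] For integers $k\geq1$ and $1\leq p<\infty$, the unit ball of $W^{k,p}(\X)$ is Donsker if and only if $k>(d-2)/\min(p,2)$. The unit ball of $BV(\X)$ is Donsker if and only if $d=2$.
\item[(ii)] If $d\leq3$, then $\sqrt T\,W_1(\hat\mu_T,\mu)\wconv\|\G\|_\F<\infty$, where $\F$ is the class of $1$-Lipschitz functions vanishing at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), combine Theorem \ref{main} with the embeddings $B^k_{p,\min(p,2)}\subset W^{k,p}\subset B^k_{p\infty}$ and $B^1_{11}\subset BV\subset B^1_{1\infty}$. In (ii), $\F$ is bounded in $B^1_{\infty\infty}(1)$, and $\sqrt T\,W_1(\hat\mu_T,\mu)=\|\G_T\|_\F$ by Kantorovich--Rubinstein duality. Apply Theorem \ref{main} and the continuous mapping theorem.
\end{proof}

Part (ii) extends \cite[Theorem 2]{Deo} to rough coefficients and to $\Rd$. For Wasserstein asymptotics of diffusions with more regular coefficients, see also \cite{WWZ,WZ}.

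\subsection{Discussion}

The i.i.d.\ counterpart of our problem was studied by Nickl \cite{Nic}. There, too, Besov balls with $p<2$ can be pregaussian without being Donsker: the Donsker property fails if $s<d/p$, or if $s=d/p$ and $q>1$. For diffusions, $d$ is replaced by $d-2$, the codimension of the path. The corresponding gain in the variance of localised functionals is familiar from invariant density estimation \cite{DR}. The exclusion of $p=1$ at the endpoint reflects the fact that the time spent in a ball of radius $h$ is not uniformly $O(h^2)$. For Brownian motion, a sharp form of this is due to Ciesielski and Taylor \cite{CT}.

Continuity of $\sigma$ cannot simply be omitted, even at one point. Following an example of Gilbarg and Serrin \cite{GS}, take $a(x)=I+\gamma xx^\top/|x|^2$ and $b(x)=-x$, with $\gamma>d-2$. Then $R=|X|^2$ is a scalar diffusion with drift $2(d+\gamma)-2R$ and squared diffusivity $8(1+\gamma)R$. Its invariant law is a Gamma law of shape $D/2$, where $D=(d+\gamma)/(1+\gamma)<2$. Any invariant law of $X$ therefore has $\mu(B(0,h))\simeq h^D$. Testing against bumps of radius $h$ and height $h^{s-d}$ shows that $\mu$ itself is unbounded on the unit ball of $B^s_{11}$ when $d-2<s<d-D$.

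\section{Proof of Theorem \ref{main}}

The negative assertion follows from the negative parts of Propositions \ref{pregaussian} and \ref{bounded}, since a tight limit on $\U_0$ must be Gaussian with covariance $\Gamma$ by \eqref{fidi} below. Those parts, and Lemmas \ref{moments}--\ref{fine}, are proved in Section \ref{additional}. Here we prove that \eqref{D} is sufficient.

Write $\nu_T=T\hat\mu_T$ and $S_T=\nu_T-T\mu=\sqrt T\,\G_T$. We work with exponents $\alpha,\beta$ satisfying
\begin{equation}\label{ab}
\alpha=2<\beta<d\quad\text{if }d\geq3,\qquad\qquad 0<\alpha<\beta<2\quad\text{if }d=2,
\end{equation}
and put $\eta=(\beta-\alpha)/2$. All lemmas hold for every such pair. Note that $(\alpha,\beta)$ can be taken arbitrarily close to $(2,d)$. For every $k\geq0$,
\begin{equation}\label{mu}
\mu(B(z,h))\leq C\jb{z}^nh^\beta,\qquad\qquad \sup_j\sum_{\lambda\in\Lambda_j}\jb{x_\lambda}^k\mu(B_\lambda)<\infty.
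\end{equation}
The first bound is part of Lemma \ref{occupation} in the appendix. The second follows from bounded overlap and the finiteness of the moments of $\mu$.

\subsection{Finite-Dimensional Marginals and the Limit Process}\label{limit}

By \cite[Theorem 2.1]{Bha}, the central limit theorem holds for a stationary ergodic Markov process and any function in the range of its $L^2(\mu)$-generator. If $f$ is bounded, $\int_0^\infty Q_tf\ud t$ converges in $L^2(\mu)$ by \eqref{mix}, so $f-\mu(f)$ lies in this range. Hence, for bounded $f_1,\dots,f_k$,
\begin{equation}\label{fidi}
(\G_T(f_i))_{i\leq k}\wconv N\big(0,(\Gamma(f_i,f_l))_{i,l\leq k}\big)
\end{equation}
under $P_\mu$. For another initial law $\pi$, let $\theta_t$ denote the time shift. Then
\begin{equation}\label{shift}
S_T=S_t+S_{T-t}\circ\theta_t,\qquad \|P_\pi\circ\theta_t^{-1}-P_\mu\|_{TV}\leq\|\pi P_t-\mu\|_{TV}\underset{t\to\infty}{\longrightarrow}0.
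\end{equation}
Letting first $T$ and then $t$ tend to infinity gives \eqref{fidi} under $P_\pi$.

The next lemma is an inequality of Rosenthal type for localised functions.

\begin{lemma}\label{moments}
Let $r\geq1$ and $T>0$. Let $B=B(z,h)$ with $h\leq h_0$ for a fixed $h_0$, and let $g$ be Borel with $|g|\leq\ind_B$. With $u=Th^{-\alpha}\mu(B)$,
\[
E_\mu|S_T(g)|^r\leq C\jb{z}^nh^{\alpha r}\big(u+u^{\max(1,r/2)}\big),\qquad \|g\|_\Gamma^2\leq C\jb{z}^nh^\alpha\mu(B).
\]
\end{lemma}

We now construct $\G$, assuming only that $s>d/2-1$. By \eqref{embed}, $\U$ is bounded in $B^{s_1}_{11}(\kappa_1)$ for some $s_1>d/2-1$ and some $\kappa_1$. Taking a geometric mean of the two bounds in \eqref{mu}, we get from Lemma \ref{moments} that, for $\lambda\in\Lambda_j$, $0<\delta<1$ and any $k$,
\[
\|\psi_\lambda\|_\Gamma^2\leq C\,2^{-j(\alpha+(1-\delta)\beta)}\jb{x_\lambda}^{n-k\delta},
\]
with $n$ independent of $k$. Since $d+2>2(d-s_1)$, we may choose $\alpha,\beta,\delta$ and then $k$ so that, for some $\varepsilon>0$,
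\begin{equation}\label{sd}
\omega_\lambda\|\psi_\lambda\|_\Gamma\leq C2^{-j\varepsilon}\jb{x_\lambda}^{-1},\qquad\text{where }\omega_\lambda=2^{j(d-s_1)}\jb{x_\lambda}^{\kappa_1}.
\end{equation}
By \eqref{norm}, $\|f\|_{B^{s_1}_{11}(\kappa_1)}\simeq\sum_\lambda|c_\lambda(f)|/\omega_\lambda$. The wavelet series of $f\in C_c^\infty$ converges uniformly, so $\|f\|_\Gamma\leq C\|f\|_{B^{s_1}_{11}(\kappa_1)}$ for such $f$. Thus $\Gamma$ has a unique continuous extension from $C_c^\infty$ to $B^{s_1}_{11}(\kappa_1)$.

The extension agrees with \eqref{cov} on elements of polynomial growth. Indeed, truncation and mollification approximate such an element both in norm and almost everywhere, under a common polynomial bound. By \eqref{mix} and the absolute continuity of $\mu$, dominated convergence then applies in \eqref{cov}.

Let $(Z_\lambda)$ be centred Gaussian with covariances $\Gamma(\psi_\lambda,\psi_{\lambda'})$. By \eqref{sd}, $\sum_\lambda E|\omega_\lambda Z_\lambda|^k<\infty$ for large $k$. Define the finite sets
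\[
\Lambda^m=\{\lambda\in\Lambda_j:\ j\leq m,\ \jb{x_\lambda}\leq m\}.
\]
Then $\sup_{\lambda\notin\Lambda^m}|\omega_\lambda Z_\lambda|\to0$ almost surely, and so
\begin{equation}\label{Gm}
\G^m(f):=\sum_{\lambda\in\Lambda^m}c_\lambda(f)Z_\lambda\ \longrightarrow\ \G(f):=\sum_\lambda c_\lambda(f)Z_\lambda\quad\text{uniformly on $\U$, almost surely.}
\end{equation}
The limit is centred Gaussian with covariance $\Gamma$. It takes values in a separable closed subspace of $\ell^\infty(\U)$, so it is tight.

\subsection{Reduction to a Critical Space}

For $1<p<\infty$ and $\kappa\geq0$, put
\[
\B=B^{(d-\alpha)/p}_{p1}(\kappa),\qquad r=\frac{p}{p-1}.
\]
Every space satisfying \eqref{D} embeds in such a space with integrability index in $(1,2)$. In the endpoint case we need only increase $\kappa$. Otherwise we use \eqref{embed} with $p_1\in(1,2)$ close to $\min(p,2)$, taking $\alpha$ close to $2$ if $d=2$. From now on, therefore, $\U$ is the unit ball of $\B$. We allow all $1<p<\infty$ for the moment.

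For an array $\xi=(\xi_\lambda)$, define the seminorms $N_j$ by
\[
N_j(\xi)^r=2^{j\alpha(r-1)}\sum_{\lambda\in\Lambda_j}\jb{x_\lambda}^{\kappa r}|\xi_\lambda|^r.
\]
Since $(r-1)/r=1/p$, H\"older's inequality and \eqref{norm} give
\begin{equation}\label{dual}
\sum_\lambda|c_\lambda(f)\xi_\lambda|\leq C\|f\|_\B\,\sup_jN_j(\xi).
\end{equation}
For a finite signed measure $\nu$, we write $N_j(\nu)$ for $N_j$ applied to $(\nu(\psi_\lambda))_\lambda$. If $\nu\geq0$, we write $M_j(\nu)$ for $N_j$ applied to $(\nu(B_\lambda))_\lambda$, so that $N_j(\nu)\leq M_j(\nu)$. The following deterministic trace lemma is of a kind familiar in potential theory \cite{AH}.

\begin{lemma}\label{trace}
Let $\nu$ be a finite positive measure with $\sup_jM_j(\nu)<\infty$. Then the precise representative of every $f\in\B$ is $\nu$-integrable, and $\nu(f)=\sum_\lambda c_\lambda(f)\nu(\psi_\lambda)$.
\end{lemma}

The next lemma is the main estimate. Having the supremum inside the expectation is what allows us to reach the endpoint in \eqref{D}.

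\begin{lemma}\label{fine}
For $T\geq1$, let $J_T=\lceil\eta^{-1}\log_2T\rceil$. Then
\[
E_x\Big[\sup_{j\geq J_T}M_j(\nu_T)^r\Big]\leq C\jb{x}^nT.
\]
\end{lemma}

Each $M_j(\nu_T)$ is finite, because $\nu_T$ has compact support, and it increases with $T$. So under any initial law, almost surely $\sup_jM_j(\nu_T)<\infty$ for all $T$. Moreover, \eqref{mu} gives
\begin{equation}\label{Mmu}
M_j(\mu)^r\leq C2^{-2j\eta(r-1)},\qquad\text{and hence}\qquad\sup_{j\geq J_T}M_j(T\mu)^r\leq CT.
\end{equation}
Lemma \ref{trace} therefore applies to $\nu_T$ and to $\mu$. Almost surely, for all $T>0$ and all $f\in\B$,
\begin{equation}\label{series}
\G_T(f)=\sum_\lambda c_\lambda(f)\G_T(\psi_\lambda),\qquad\|\G_T\|_\U\leq C\sup_jN_j(\G_T)<\infty.
\end{equation}

\subsection{Asymptotic Tightness}

Let $T\geq1$ and $\lambda\in\Lambda_j$. Apply Lemma \ref{moments} to $g=\psi_\lambda$ and $B=B_\lambda$, noting that $u\leq C\jb{x_\lambda}^nT2^{-2j\eta}$ by \eqref{mu}. This gives
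\begin{equation}\label{coarse}
2^{j\alpha(r-1)}\jb{x_\lambda}^{\kappa r}E_\mu|S_T(\psi_\lambda)|^r\leq C\jb{x_\lambda}^n\mu(B_\lambda)\,T\Big(1+(T2^{-2j\eta})^{(r/2-1)_+}\Big).
\end{equation}
For the fine levels, integrate Lemma \ref{fine} against $\mu$ and use \eqref{Mmu}:
\begin{equation}\label{finebound}
E_\mu\sup_{j\geq J_T}N_j(S_T)^r\leq CT.
\end{equation}

Now let $p<2$, so that $r>2$. Let $R_m(\xi)$ be the value of $\sup_jN_j(\xi)$ after the coordinates in $\Lambda^m$ have been set to zero. We sum \eqref{coarse} over the levels $j<J_T$, using \eqref{mu}, and add \eqref{finebound}. After dividing by $T^{r/2}$ we obtain
\[
E_\mu R_m(\G_T)^r\leq C\sum_{j\geq0}2^{-j\eta(r-2)}\sum_{\lambda\in\Lambda_j\setminus\Lambda^m}\jb{x_\lambda}^n\mu(B_\lambda)+C(J_T+1)T^{1-r/2}.
\]
The first term does not depend on $T$, and by \eqref{mu} it is the tail of a convergent series. The second tends to zero as $T\to\infty$. Hence, for $\pi=\mu$ and every $\varepsilon>0$,
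\begin{equation}\label{tight}
\lim_{m\to\infty}\limsup_{T\to\infty}P_\pi\big(R_m(\G_T)>\varepsilon\big)=0.
\end{equation}
For general $\pi$, we know that $R_m(S_t)<\infty$ almost surely. Since $R_m$ is a seminorm, \eqref{shift} yields
\[
\limsup_{T\to\infty}P_\pi\big(R_m(\G_T)>2\varepsilon\big)\leq\limsup_{T\to\infty}P_\mu\big(R_m(\G_T)>\varepsilon\big)+\|\pi P_t-\mu\|_{TV}.
\]
Letting $t\to\infty$ proves \eqref{tight} for every $\pi$.

Finally, put $\G_T^m(f)=\sum_{\lambda\in\Lambda^m}c_\lambda(f)\G_T(\psi_\lambda)$. For fixed $m$, \eqref{fidi} gives $\G_T^m\wconv\G^m$ in $\ell^\infty(\U)$. By \eqref{dual} and \eqref{series}, $\|\G_T-\G_T^m\|_\U\leq CR_m(\G_T)$. Together with \eqref{Gm} and \eqref{tight}, this shows that for every bounded Lipschitz function $\Phi$ on $\ell^\infty(\U)$, the inner and outer expectations of $\Phi(\G_T)$ converge to $E\Phi(\G)$. Thus $\G_T\wconv\G$ in $\ell^\infty(\U)$ by \cite[Theorem 1.3.4]{VW}. Scaling and restriction give the result for all bounded classes. \qed

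\section{Additional Proofs}\label{additional}

\begin{proof}[Proof of Proposition \ref{pregaussian}]
The positive assertion is \eqref{Gm}. Suppose that $0<s\leq d/2-1$. Then $d\geq3$ and $\alpha=2$. Fix a dyadic cube $D$ of diameter less than $1/8$ with $\mu(D)>0$, and fix $\varphi\in C_c^\infty(\Rd)$ with $\varphi(y)=y_1$ on $[0,1]^d$. For small $h=2^{-j}$, let $k$ range over the at most $h^{-d}$ indices for which $D_k=h(k+[0,1)^d)$ lies in $D$. Define
\[
v_k(x)=h^2\varphi(x/h-k),\qquad g_k=\operatorname{tr}\big(a(hk)D^2v_k\big).
\]
These are smooth and supported in $B_k=B(hk,Ch)$. As $a$ is continuous and $b$ is locally bounded, $|Lv_k-g_k|\leq\varepsilon_j\ind_{B_k}$ with $\varepsilon_j\to0$. By \eqref{energy} and Lemma \ref{moments},
\[
\|g_k\|_\Gamma\geq ch\,\mu(D_k)^{1/2}-C\varepsilon_jh\,\mu(B_k)^{1/2}.
\]
The Cauchy--Schwarz inequality gives both $\sum_k\mu(B_k)^{1/2}\leq Ch^{-d/2}$ and
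\[
\sum_k\mu(D_k)^{1/2}\geq h^{-d/2}\int_D(\mathrm d\mu/\mathrm dx)^{1/2}\ud x.
\]
Hence $\sum_k\|g_k\|_\Gamma\geq ch^{1-d/2}$ for large $j$.

Let $\F_j$ be the finite class of all functions $c_0h^s\sum_k\pm g_k$. By \eqref{atoms}, $\F_j\subset\U_0$ if the constant $c_0>0$ is small enough. Since $\G$ respects any given linear relation almost surely,
\[
E\|\G\|_{\F_j}=c_0h^s\sum_kE|\G(g_k)|\geq ch^{s+1-d/2}\geq c.
\]
On the other hand, $\|f\|_\Gamma\leq C\|f\|_\infty\leq Ch^s\to0$ uniformly over $f\in\F_j$. A tight version of $\G$ on $\U_0$ would have an integrable norm and $\|\cdot\|_\Gamma$-uniformly continuous paths \cite[Example 1.5.10]{VW}. As $0\in\U_0$, dominated convergence would give $E\|\G\|_{\F_j}\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
Under \eqref{Bd}, $\U$ is bounded in one of the spaces $\B$, with integrability index in $(1,\infty)$. This is immediate at the endpoint. Otherwise use \eqref{embed} with $1/p_1\in(0,1)$ close to $1/p$, and $\alpha$ close to $2$ if $d=2$. Finiteness is then \eqref{series}. By \eqref{coarse} and \eqref{finebound},
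\[
E_\mu\sup_jN_j(S_T)^r\leq C(J_T+1)T^{\max(1,r/2)}=o(T^r).
\]
This proves convergence under $P_\mu$, and \eqref{shift} transfers it to any initial law.

Suppose that \eqref{Bd} fails. Then $d\geq3$, $p<\infty$ and $\beta>2$. We may fix $T$ and the starting point $x$. Let $\zeta_h$ be the exit time from $B(x,h)$, and put $\zeta=\min(T,\zeta_{1/8})>0$. Fix $\varphi\in C_c^\infty(\Rd)$ with $\varphi\geq\ind_{[-1,1]^d}$. Below, $h=2^{-j}$ with $j$ large.

\emph{Case 1: $s<(d-2)/p$, or $s=(d-2)/p$ and $q>1$.} Let $K_j$ be the set of $k$ for which $X[0,\zeta]$ meets $h(k+[0,1)^d)$. Split $[0,T]$ into $\lceil Th^{-2}\rceil$ intervals of length at most $h^2$. On each of them, the path stopped at $\zeta$ meets at most $C(1+\Delta/h)^d$ cubes, where $\Delta$ is its oscillation. The coefficients are bounded on $B(x,1/8)$, so $E_x\Delta^d\leq Ch^d$ by the Burkholder--Davis--Gundy inequality. Thus $E_x|K_j|\leq C4^j$.

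By Fatou's lemma, almost surely there are $H<\infty$ and $j_1<j_2<\cdots$ with $|K_{j_i}|\leq H4^{j_i}$. Put
\[
f_m=\sum_{i=1}^m\sum_{k\in K_{j_i}}\varphi(2^{j_i}\cdot-k).
\]
Then $f_m\geq0$ everywhere and $f_m\geq m$ on $X[0,\zeta]$, so $\nu_T(f_m)\geq m\zeta$. By \eqref{mu}, $\mu(f_m)\leq CH\sum_i2^{j_i(2-\beta)}\leq CH$. By \eqref{atoms},
\[
\|f_m\|_{B^s_{pq}(\kappa)}\leq CH^{1/p}\big\|(2^{j_i(s-(d-2)/p)})_{i\leq m}\big\|_{\ell^q}=o(m).
\]
Hence $S_T(f_m)/\|f_m\|_{B^s_{pq}(\kappa)}\to\infty$.

\emph{Case 2: $p=1$ and $s=d-2$.} The functions $f_h=h^{-2}\varphi((\cdot-x)/h)$ are bounded in $B^s_{1q}(\kappa)$ by \eqref{atoms}. They satisfy $\mu(f_h)\leq Ch^{\beta-2}$ and $\nu_T(f_h)\geq h^{-2}\min(T,\zeta_h)$. So it suffices to show that $\limsup_jh^{-2}\zeta_h=\infty$ almost surely.

Fix $H>0$. By continuity of $\sigma$, local boundedness of $b$ and Doob's inequality,
\[
h^{-1}\sup_{t\leq\min(\zeta_h,Hh^2)}|X_t-x-\sigma(x)W_t|\to0\quad\text{in probability.}
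\]
Brownian scaling then gives
\[
\liminf_jP_x(\zeta_h>Hh^2)\geq P\Big(\sup_{t\leq H}|\sigma(x)W_t|<1/2\Big)>0.
\]
The event that $\zeta_h>Hh^2$ for infinitely many $j$ therefore has positive probability. By Blumenthal's zero--one law its probability is one. Since $H$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moments}]
Define the positive kernel $K(x,\cdot)=\int_0^\infty|Q_t|(x,\cdot)\ud t$. By \eqref{mix}, $K\jb{\cdot}^k\leq C\jb{\cdot}^n$ for each $k$. Since $Q_{i+t}=Q_iP_t$, Lemma \ref{occupation} and \eqref{mix} give
\[
K(x,B)\leq\sum_{i=0}^\infty\int|Q_i|(x,\mathrm dy)\,E_y\nu_1(B)\leq C\jb{x}^n\jb{z}^nh^\alpha.
\]
Let $\bar g=g-\mu(g)$. Then $|\bar g|\jb{\cdot}^k\leq C\jb{z}^k\ind_B+\mu(B)\jb{\cdot}^k$, and $\mu(B)\leq C\jb{z}^nh^\alpha$. So for every $k$,
\begin{equation}\label{iterate}
K\big(|\bar g|\jb{\cdot}^k\big)\leq C\jb{z}^nh^\alpha\jb{\cdot}^n,\qquad\mu\big(|\bar g|\jb{\cdot}^k\big)\leq C\jb{z}^k\mu(B).
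\end{equation}
Read products of operators from right to left, with $\bar g$ acting by multiplication. For $l\geq2$, we apply the first bound in \eqref{iterate} $l-1$ times and the second once, obtaining
\[
I_l:=\int_{[0,\infty)^{l-1}}\big|\mu(\bar gQ_{t_1}\bar g\cdots Q_{t_{l-1}}\bar g)\big|\ud t\leq C\jb{z}^n\mu(B)h^{\alpha(l-1)}.
\]
The second claim follows, because $\|g\|_\Gamma^2\leq2I_2$.

For an even integer $m\geq2$, the Markov property gives Kac's moment formula (see \cite{FP}):
\[
E_\mu S_T(g)^m=m!\int_{t_i\geq0,\ t_0+\dots+t_{m-1}\leq T}\mu(\bar gP_{t_1}\bar g\cdots P_{t_{m-1}}\bar g)\ud t_0\cdots\ud t_{m-1}.
\]
Substitute $P_tF=\mu(F)+Q_tF$ and expand. Each term factorises into $e$ blocks of the form appearing in $I_l$, with lengths $l_1+\dots+l_e=m$. A block of length one equals $\mu(\bar g)=0$, so only terms with all $l_i\geq2$ survive, and for these $e\leq m/2$. The variable $t_0$ and the $e-1$ variables separating the blocks each contribute a factor of at most $T$. Since $TI_l\leq C\jb{z}^nh^{\alpha l}u$, we get
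\[
E_\mu Y^m\leq C\jb{z}^n(u+u^{m/2}),\qquad\text{where }Y=h^{-\alpha}|S_T(g)|.
\]
Also $E_\mu Y\leq2u$. For $r\leq2$, use $Y^r\leq Y+Y^2$. For $r>2$, choose an even $m\geq r$. Then use $Y^r\leq Y^2+Y^m$ if $u\leq1$, and Jensen's inequality if $u>1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
For $\lambda\in\Lambda_j$ and $0\leq i\leq j$, choose $\lambda(i)\in\Lambda_i$ with centre nearest to $x_\lambda$. By the choice of $A$, the ball $B_{\lambda(i)}$ contains $B(x_\lambda,(A_0+1)2^{-i})$. Put
\[
\psi_\lambda^\sharp=\sum_{i=0}^j2^{(i-j)d}\ind_{B_{\lambda(i)}}.
\]
Let $\rho\leq1/4$, and let $i\leq j$ be maximal with $\rho\leq2^{-i}$. The average of $|\psi_\lambda|$ over $B(x,\rho)$ is at most $C2^{(i-j)d}$, and it vanishes unless $x\in B_{\lambda(i)}$. It is therefore at most $C\psi_\lambda^\sharp(x)$.

The map $\lambda\mapsto\lambda(i)$ on $\Lambda_j$ is at most $C2^{(j-i)d}$-to-one, and $\jb{x_\lambda}\simeq\jb{x_{\lambda(i)}}$. By Minkowski's inequality,
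\[
N_j\big((\nu(\psi_\lambda^\sharp))_\lambda\big)\leq C\sum_{i=0}^j2^{(j-i)(-d+d/r+\alpha/p)}M_i(\nu)=C\sum_{i=0}^j2^{-(j-i)(d-\alpha)/p}M_i(\nu).
\]
This is bounded in $j$, since $\alpha<d$. By \eqref{dual}, $F=\sum_\lambda|c_\lambda(f)|\psi_\lambda^\sharp$ is $\nu$-integrable.

The wavelet series of $f$ converges absolutely in $L^1_{\mathrm{loc}}$, because $\B$ has positive smoothness. It can thus be averaged over $B(x,\rho)$ term by term. Wherever $F(x)<\infty$, dominated convergence and the continuity of the wavelets show that these averages tend to $\sum_\lambda c_\lambda(f)\psi_\lambda(x)$. Hence the precise representative equals this series $\nu$-almost everywhere. The series is dominated by $F$, so it may be integrated term by term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fine}]
Let $j\geq J_T$ and $h=2^{-j}$, so that $Th^\eta\leq1$. Put $\tau=h^{\alpha/4}\leq1$ and $w_t=\jb{X_t}^{\kappa r}$, and let $(\mathcal A_t)$ be the natural filtration. We split the time that the path spends near its present position into an early and a late part:
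\[
Y_{j,t}=h^{-\alpha}\int_t^{t+\tau}\ind\{|X_v-X_t|<2Ah\}\ud v,\qquad
Y'_{j,t}=h^{-\alpha}\int_{t+\tau}^{t+T}\ind\{|X_v-X_t|<2Ah\}\ud v.
\]
By the fundamental theorem of calculus,
\[
\nu_T(B_\lambda)^r=r\int_0^T\ind_{B_\lambda}(X_t)\Big(\int_t^T\ind_{B_\lambda}(X_v)\ud v\Big)^{r-1}\ud t.
\]
If $X_t\in B_\lambda$, then $B_\lambda\subset B(X_t,2Ah)$ and $\jb{x_\lambda}\leq C\jb{X_t}$. Summing over $\lambda\in\Lambda_j$ and using bounded overlap gives
\begin{equation}\label{split}
M_j(\nu_T)^r\leq C\int_0^Tw_tY_{j,t}^{r-1}\ud t+C\int_0^Tw_t(Y'_{j,t})^{r-1}\ud t.
\end{equation}

Write $B=B(z,2Ah)$. By Lemma \ref{occupation} and $Th^\eta\leq1$, for all $y,z$,
\begin{equation}\label{green}
h^{-\alpha}E_y\nu_T(B)\leq C\Big(\frac{h}{h+|y-z|}\Big)^{2\eta}+Ch^\eta\jb{z}^n\leq C\jb{z}^n.
\end{equation}
Ordering the time variables and using the Markov property gives Khasminskii's bound $E_z\nu_T(B)^k\leq k!\,(\sup_yE_y\nu_T(B))^k$ for integers $k\geq1$. Consequently, for every real $k>0$ and uniformly in $j\geq J_T$,
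\begin{equation}\label{condmom}
E_x\big[(Y_{j,t}+Y'_{j,t})^k\mid\mathcal A_t\big]\leq C\jb{X_t}^n.
\end{equation}

\emph{Late returns.} For $0\leq v\leq\tau$ we have $[\tau,T]\subset[v,v+T]$. The Markov property at time $v$ and \eqref{green} then give
\[
E_zY'_{j,0}\leq CP_z\big(|X_v-z|<\sqrt h\big)+Ch^\eta\jb{z}^n.
\]
Averaging over $v\in[0,\tau]$ and applying Lemma \ref{occupation} again,
\[
E_zY'_{j,0}\leq C\tau^{-1}E_z\nu_1\big(B(z,\sqrt h)\big)+Ch^\eta\jb{z}^n\leq C\jb{z}^n\big(h^{\alpha/4}+h^\eta\big).
\]
It follows that $E_z(Y'_{j,0})^{r-1}\leq C\jb{z}^nh^\varepsilon$ for some $\varepsilon>0$. For $r\leq2$ this is Jensen's inequality. For $r>2$, use $EY^{r-1}\leq(EY)^{1/2}(EY^{2r-3})^{1/2}$ and \eqref{condmom}. By the Markov property and Proposition \ref{ergodic},
\begin{equation}\label{late}
E_x\sum_{j\geq J_T}\int_0^Tw_t(Y'_{j,t})^{r-1}\ud t\leq C\jb{x}^nT\sum_{j\geq0}2^{-j\varepsilon}.
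\end{equation}

\emph{Early returns.} Put $D_{j,t}=w_tY_{j,t}^{r-1}-E_x[w_tY_{j,t}^{r-1}\mid\mathcal A_t]$. By \eqref{condmom}, the conditional expectation is at most $C\jb{X_t}^n$, a bound that does not involve $j$. Thus
\begin{equation}\label{early}
\sup_{j\geq J_T}\int_0^Tw_tY_{j,t}^{r-1}\ud t\leq C\int_0^T\jb{X_t}^n\ud t+\sum_{j\geq J_T}\Big|\int_0^TD_{j,t}\ud t\Big|.
\end{equation}
The variable $D_{j,t}$ is $\mathcal A_{t+\tau}$-measurable and has mean zero given $\mathcal A_t$. So $E_xD_{j,t}D_{j,t'}=0$ when $|t-t'|>\tau$. Also $E_xD_{j,t}^2\leq C\jb{x}^n$, by \eqref{condmom} and Proposition \ref{ergodic}. Hence
\[
E_x\Big|\int_0^TD_{j,t}\ud t\Big|\leq C\jb{x}^n(T\tau)^{1/2}=C\jb{x}^nT^{1/2}2^{-j\alpha/8},
\]
which is summable in $j$. The right-hand side of \eqref{early} therefore has expectation at most $C\jb{x}^nT$. Together with \eqref{split} and \eqref{late}, this proves the lemma.
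\end{proof}

\appendix
\section{An Occupation Time Estimate}

The estimate below takes the place of heat kernel bounds. It is proved with a radial barrier for the operator with frozen coefficients, a classical device for elliptic equations (compare \cite{GS}).

\begin{lemma}\label{occupation}
Let $\alpha,\beta$ satisfy \eqref{ab}. For all $x,z\in\X$, $h>0$ and $T\geq1$,
\[
E_x\nu_T(B(z,h))\leq Ch^\beta\Big((h+|x-z|)^{\alpha-\beta}+T\jb{z}^n\Big),\qquad\mu(B(z,h))\leq C\jb{z}^nh^\beta.
\]
\end{lemma}

\begin{proof}
The second bound follows from the first and \eqref{mix}, on dividing by $T$ and letting $T\to\infty$. The first is trivial for $h\geq1$, so let $h<1$. For $y=x-z$ with $|y|\leq1/4$, put
\[
G=a(z)^{-1},\qquad\rho=(h^2+y^\top Gy)^{1/2}\simeq h+|y|,\qquad v=\frac{\rho^{2-\beta}}{2-\beta}.
\]
Then $\nabla v=\rho^{-\beta}Gy$ and $D^2v=\rho^{-\beta}(G-\beta\rho^{-2}Gyy^\top G)$. In particular, $|D^2v|\leq C\rho^{-\beta}$ and $\operatorname{tr}(a(z)D^2v)\geq(d-\beta)\rho^{-\beta}$. Therefore
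\[
Lv(x)\geq\rho^{-\beta}\big(d-\beta-C|a(x)-a(z)|-C|b(x)||y|\big).
\]
Since $a$ is uniformly continuous and $b$ has polynomial growth, there is a radius $\delta=c\jb{z}^{-n}\leq1/8$ such that $Lv\geq\frac12(d-\beta)\rho^{-\beta}$ on $B(z,\delta)$.

Let $V=\chi(y)v$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$. Outside $B(z,\delta)$, both $|LV|$ and $(h+|x-z|)^{-\beta}$ are at most $C\jb{z}^n$. So there is a constant $C_1>0$ such that, for all $x\in\X$,
\[
(2h)^{-\beta}\ind_{B(z,h)}(x)\leq(h+|x-z|)^{-\beta}\leq C_1LV(x)+C\jb{z}^n.
\]
As $V\in C_c^\infty(\X)$, It\^o's formula gives
\[
(2h)^{-\beta}E_x\nu_T(B(z,h))\leq C_1\big(E_xV(X_T)-V(x)\big)+CT\jb{z}^n.
\]
If $d\geq3$, then $\beta>2=\alpha$, so $V\leq0$ and $-V(x)\leq C(h+|x-z|)^{\alpha-\beta}$. If $d=2$, then $\beta<2$ and $|V|\leq C$, so the first term is absorbed by the second.
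\end{proof}

\end{document}
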